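# The cost of optimal taxes for heterogeneous selfish users with elastic demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge taxes can steer heterogeneous selfish users with elastic demands to a flow of minimum latency for the demand that remains. We ask whom such optimal taxes can spare, and how much they must charge everybody else.

In every network the users of any one origin, or of any one destination, can be spared: their trips cost them at most the marginal social cost. In general nobody else can. Let $\nu$ be the least number of origins and destinations that cover all trips, and fix the ratio $\kappa>1$ of the extreme tax sensitivities. On $n$ vertices, the worst-case ratio of the largest trip cost under the best optimal taxes to the largest marginal trip cost is $1$ for $\nu=1$, $\Theta(n)$ for $\nu=2$, and $2^{\Theta(\nu n)}$ for $3\le\nu\le n/32$. The lower bounds hold in acyclic networks with affine latencies and two sensitivity values.

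For separable nonincreasing demands, optimal taxes can always retain a $1/\nu$ fraction of the demand that is willing to pay the largest possible marginal trip cost, and this is tight. For affine latencies and small $\varepsilon$, tolerating a factor $1+\varepsilon$ in total latency makes the worst-case ratio $\Theta(1/\varepsilon)$, over networks of all sizes.

## 1 Introduction

We consider a congested network in which every user controls a negligible amount of traffic and takes the path that is cheapest for her. The resulting Wardrop equilibrium need not minimize the total latency, and the usual remedy is to tax the edges. If all users trade time for money at the same rate, marginal cost taxes restore optimality [2]. Each user then bears, in latency and taxes together, exactly the marginal social cost of her trip.

Optimal taxes also exist for *heterogeneous* users, who differ in their sensitivity to taxes. This was shown for one commodity in [5] and for many commodities in [7, 9, 12]. Karakostas and Kolliopoulos [10] extended the result to *elastic* demands, which depend on the costs that the users experience. Their taxes induce a flow of minimum latency for the demand that materializes.

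Two remarks in [10] motivate this paper. The first is that such taxes might reach optimality by making the demand unnaturally low. The second is that the total cost under optimal taxes is bounded there only for homogeneous users, by $p+1$ times the optimal latency for polynomial latencies of degree $p$. We therefore ask: *which users can be spared by optimal taxes, and how much must the others be charged?*

We measure a tax vector by its *markup*, the largest trip cost at equilibrium divided by the largest marginal social cost of a trip. For homogeneous users, marginal cost taxes have markup $1$. For heterogeneous users the answer depends on the number $\nu$ of *hubs*, the fewest origins and destinations that cover all trips. Let $n$ be the number of vertices and $\kappa$ the ratio of the largest to the smallest sensitivity. Sections 3 and 4 establish the following.

| Number of hubs | Worst-case markup of the best optimal taxes |
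|---|---|
| $\nu=1$ | $1$ |
| $\nu=2$ | $\Theta(1+(\kappa-1)n)$ |
| $3\le \nu\le n/32$ | $2^{\Theta(\nu n)}$, for every fixed $\kappa>1$ |

The upper bounds hold for general latencies and elastic demands. The lower bounds use fixed demands, affine latencies, two sensitivity values, and acyclic networks whose paths have at most three edges. Thus three user classes whose sensitivities differ by one percent already force exponential taxes. With more classes the markup reaches $2^{\Theta(n^2)}$.

The size of optimal taxes has been studied before for fixed demands. Cole, Dodis and Roughgarden [5] gave a polynomial bound for one commodity. Fleischer [6] showed that in single-source networks, taxes linear in the largest path latency suffice. Our one-hub result uses the idea of shifting taxes by vertex potentials from that line of work. It goes further by sparing any chosen hub inside an arbitrary multicommodity network, with elastic demands.

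Fleischer, Jain and Mahdian [7] proved an exponential upper bound on multicommodity taxes, and gave a general congestion game that needs exponential taxes. Our lower bounds hold in networks, show that exponential growth starts at exactly three hubs, and determine the order of the exponent. The linear bound for two hubs may be unexpected, since two-commodity flows already encode arbitrary linear programs [8].

In Section 5 we return to the demand. For separable nonincreasing demands, optimal taxes can retain a $1/\nu$ fraction of the volume that marginal cost taxes guarantee for homogeneous users. No larger fraction can be guaranteed, however close $\kappa$ is to $1$. So the loss of demand discussed in [10] can be unavoidable.

Our lower-bound networks are finely tuned and exploit exact optimality. Section 6 shows that this is necessary. For affine latencies and small $\varepsilon$, markup $\Theta(1+(\kappa-1)/\varepsilon)$ is sufficient, and sometimes necessary, to come within a factor $1+\varepsilon$ of the minimum latency.

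## 2 Preliminaries

**The model:** Let $G=(V,E)$ be a directed network with $n$ vertices and $k$ user classes. Class $i$ has an origin $s_i$, a destination $t_i\ne s_i$ and a sensitivity $a(i)>0$. It may use the set $\mathcal P_i\neq\emptyset$ of all simple $s_i$–$t_i$ paths. Put $w_i=1/a(i)$ and $\kappa=\max_i a(i)/\min_i a(i)$.

A flow $f$ assigns an amount $f_P\ge0$ to each path of each class, and induces edge flows $f_e$. A path is *used* if $f_P>0$. For a quantity such as a latency or a tax, the subscript $P$ denotes its sum over the edges of $P$. For a function $q$ on the vertices and $e=(v,v')$, we write $\Delta q(e)=q(v')-q(v)$.

As in [10], each latency $l_e$ is nonnegative, continuous and strictly increasing, and $xl_e(x)$ is convex and continuously differentiable. The *marginal cost* $c_e(x)=(xl_e(x))'$ satisfies $c_e\ge l_e$. The total latency of $f$ and the *marginal trip costs* are

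$$L(f)=\sum_e f_el_e(f_e),\qquad \mu_i=\min_{P\in\mathcal P_i}c_P(f),\qquad \mu_{\max}=\max_i\mu_i .$$

Under taxes $b\ge0$, a path $P\in\mathcal P_i$ costs $T_P=l_P(f)+a(i)b_P$, and $u_i=\min_{P\in\mathcal P_i}T_P$. The demand function $D:\mathbb R^k_+\to\mathbb R^k_+$ is continuous and bounded, and satisfies $(u-u')^T(D(u)-D(u'))\le0$. Fixed demands are the case of constant $D$. An *equilibrium* routes $D_i(u)$ units of each class $i$ along paths of cost $u_i$.

Equilibria exist, and their edge flows and costs $u$ are unique (cf. [1]). Indeed, any two equilibria satisfy

$$\sum_e(l_e(f_e)-l_e(f'_e))(f_e-f'_e)\le (u-u')^T(D(u)-D(u'))\le 0 .$$

**Definition 1** *A tax vector is* optimal *if its equilibrium minimizes $L$ among the flows with the same demands. The* markup *of a tax vector is $\max_i u_i/\mu_{\max}$, evaluated at its equilibrium.*

For affine latencies we have $c_e\le 2l_e$, so every markup is at least $1/2$.

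**Definition 2** *A* hub *is an origin, which covers the classes that start there, or a destination, which covers the classes that end there. The least number of hubs that cover all classes is denoted by $\nu$.*

By König's theorem, $\nu$ is also the largest number of classes with distinct origins and distinct destinations. We use three known facts.

**Fact 1** [2] *A flow minimizes $L$ for its demands if and only if $c_P=\mu_i$ for every class $i$ and every used $P\in\mathcal P_i$.*

**Fact 2** [7, 9, 12] *For fixed positive demands an optimal tax vector exists.*

**Fact 3** (Cramer's rule; see [11, Chapter 10]) *Let $Ax\le\beta$ be a feasible system in $N$ unknowns. Suppose that $A$ is integral and that its subdeterminants are at most $M\ge 1$ in absolute value. Then some solution has $\|x\|_\infty\le NM\|\beta\|_\infty$.*

Let $\Lambda(f)=\sum_iw_i\sum_{P\in\mathcal P_i}f_Pl_P(f)$. The following is a form of the complementary slackness behind Fact 2.

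**Lemma 1** *Let $f$ be an equilibrium for $b$, and let $g$ have the same demands and edge flows as $f$. Then $\Lambda(g)\ge\Lambda(f)$, with equality if and only if $g$ is an equilibrium for $b$.*

**Proof:** The two flows have the same path costs and pay the same total tax. Hence $\Lambda(g)-\Lambda(f)=\sum_iw_i\sum_{P\in\mathcal P_i}g_P(T_P-u_i)$, and every term of this sum is nonnegative. □

## 3 Upper bounds on the cost of optimal taxes

Both theorems of this section hold for all latencies and elastic demands allowed in Section 2.

**Theorem 1** *For any chosen hub there is an optimal tax vector under which $u_i\le\mu_i$ for every class $i$ that this hub covers.*

**Theorem 2** *If $\nu=2$, there is an optimal tax vector with*
$$\max_i u_i\le\big(1+(\kappa-1)n\big)\mu_{\max}.$$
*For every $\nu$, there is an optimal tax vector with*
$$\max_i u_i\le\big(1+(\kappa-1)\,\nu n\,2^{\nu n}\big)\mu_{\max}.$$

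For $\nu=1$, Theorem 1 gives markup at most $1$. A single edge of nearly constant latency shows that this is tight. The theorem also extends the bound of [10, Theorem 5] to heterogeneous users with one hub.

**Corollary 1** *Let $\nu=1$, and let the latencies be polynomials of degree at most $p$ with nonnegative coefficients. Under some optimal tax vector, the equilibrium $f$ has total cost $\sum_Pf_PT_P\le(p+1)L(f)$, whatever the sensitivities are.*

**Proof:** By Theorem 1 and Fact 1, the total cost is at most $\sum_iD_i(u)\mu_i=\sum_ef_ec_e(f_e)\le(p+1)L(f)$. □

### 3.1 Proofs of Theorems 1 and 2

We first reduce to fixed demands. We then start from arbitrary optimal taxes and modify them while preserving their equilibrium. The reduction is the following lemma, proved in Section 3.2.

**Lemma 2** *Fix the graph and the classes, a set $I$ of classes, and continuous functions $\Phi_i:\mathbb R_+^k\to\mathbb R_+$ for $i\in I$. Suppose that for all latencies and all fixed positive demands, some optimal tax vector satisfies $u_i\le\Phi_i(\mu)$ for all $i\in I$. Then the same is true for all latencies and all elastic demands.*

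So let the demands be fixed and positive. Let $b^0$ be an optimal tax vector with equilibrium $f$. All latencies and marginal costs below are evaluated at $f$. In a distance function, we replace infinite values by one constant larger than all finite values.

**Proof of Theorem 1:** By symmetry under reversal of the edges, we may assume that the hub is an origin $s$. By Fact 1, used paths are shortest for $c$. Hence $f$ remains an equilibrium under the taxes $b^0+Kc$, for every $K\ge0$. There are finitely many paths, so we can take $K$ so large that every shortest path for the lengths $b^0+Kc$ is also shortest for $c$.

Let $q(v)$ be the distance from $s$ to $v$ for the lengths $b^0+Kc$, and set

$$b_e=b^0_e+Kc_e-\Delta q(e)\ge0 .$$

The last term changes the taxes of all paths of a class by the same amount, so $f$ is an equilibrium for $b$. If $s_i=s$, a shortest path $R\in\mathcal P_i$ for $b^0+Kc$ has $b_R=0$. Therefore $u_i\le l_R\le c_R=\mu_i$. □

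**Proof of Theorem 2:** The case $\nu=1$ follows from Theorem 1, so let $\nu\ge2$. Number the hubs of a smallest cover $1,\dots,\nu$, and assign each class to a hub that covers it. Let $E_h$ be the set of edges on used paths of the classes assigned to $h$. Put

$$W=\max_iw_i,\qquad\delta_i=W-w_i,\qquad\sigma=\mu_{\max}\cdot\max_i\delta_i .$$

Then $a(i)W\le\kappa$ and $a(i)\sigma\le(\kappa-1)\mu_{\max}$ for all $i$.

*Slacks.* Give edge $e$ the length $g_e=Wl_e+b^0_e$. If $h$ is an origin, let $p_h(v)$ be the distance from $h$ to $v$. If $h$ is a destination, let $p_h(v)$ be minus the distance from $v$ to $h$. In both cases the slack $r^h_e=g_e-\Delta p_h(e)$ is nonnegative.

For a class $i$ assigned to $h$ and a path $R\in\mathcal P_i$,

$$w_il_R+b^0_R=p_h(t_i)-p_h(s_i)+r^h_R-\delta_il_R .$$

So the used paths of class $i$ attain $\gamma_i:=\min_{R\in\mathcal P_i}(r_R^h-\delta_il_R)$. A shortest path for $g$ has slack zero, so $\gamma_i\le0$. Every used path $P$ of class $i$ therefore has

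$$r^h_P\le\delta_il_P\le\delta_i\mu_i\le\sigma .$$

Define the truncated slacks $\rho^h_e=\min\{r^h_e,\sigma\}$. We have just shown that $\rho^h_e=r^h_e$ for $e\in E_h$.

*New taxes.* Consider the following system in unknown functions $q_1,\dots,q_\nu:V\to\mathbb R$:

$$q_1=0,\qquad \rho^j_e+\Delta q_j(e)\le\rho^h_e+\Delta q_h(e)\quad\text{for all } h,\ e\in E_h,\ j\ne h. \tag{1}$$

It is solved by $q_h=p_h-p_1$, because $\rho_e^j+\Delta p_j(e)\le g_e$, with equality when $e\in E_j$. Given any solution of (1), set

$$b_e=\max_j\{\rho^j_e+\Delta q_j(e)\}+W(c_e-l_e).$$

The term $j=1$ shows that $b\ge0$.

We claim that $f$ is an equilibrium for $b$. Let class $i$ be assigned to $h$, and let $R\in\mathcal P_i$. Then

$$w_il_R+b_R\ \ge\ q_h(t_i)-q_h(s_i)+\big[\rho^h_R-\delta_il_R+Wc_R\big],$$

and by (1) equality holds if $R$ is used. For used $R$ the bracket equals $\gamma_i+W\mu_i$. For an arbitrary $R$ there are two cases.

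- If no slack on $R$ was truncated, the bracket is at least $\gamma_i+W\mu_i$, by the definitions of $\gamma_i$ and $\mu_i$.
- Otherwise $\rho^h_R\ge\sigma$. Since $l_R\le c_R$, the bracket is at least $\sigma+w_ic_R\ge\delta_i\mu_i+w_i\mu_i=W\mu_i\ge\gamma_i+W\mu_i$.

This proves the claim. So $b$ is optimal, and

$$u_i\le\kappa\mu_i+a(i)\big(q_h(t_i)-q_h(s_i)\big). \tag{2}$$

*Small solutions.* The constants $\rho_e^h-\rho_e^j$ of (1) lie in $[-\sigma,\sigma]$. If $\nu=2$, then (1) is a feasible system of difference constraints on $q_2$, so its constraint graph has no negative cycle. Let $q_2(v)$ be the least length of a path in that graph ending at $v$, the empty path included. This is a solution with values in $[-(n-1)\sigma,0]$. By (2),

$$u_i\le\big(\kappa+(\kappa-1)(n-1)\big)\mu_{\max}=\big(1+(\kappa-1)n\big)\mu_{\max}.$$

In general, (1) has $N=(\nu-1)n$ unknowns, and each row has at most four nonzero coefficients, all $\pm1$. By Hadamard's inequality the subdeterminants are at most $2^N$. Fact 3 gives a solution with $|q_h(v)|\le N2^N\sigma$. The second bound follows from (2), since $1+N2^{N+1}\le\nu n2^{\nu n}$. □

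### 3.2 Proof of Lemma 2

Let $\bar d$ be an upper bound on all $D_i$. For $0<\zeta\le1$, replace $l_e(x)$ by $l_e(x)+\zeta x$ and $D_i$ by $D_i+\zeta$. The demands now lie in $Q=[\zeta,\bar d+1]^k$, and $L$ is strictly convex in the edge flows. So each $d\in Q$ has a unique minimum-latency edge flow $\hat f(d)$, which is continuous in $d$. Let $\mu(d)$ be its vector of marginal trip costs, and put

$$u_i(d,b)=\min_{P\in\mathcal P_i}\{l_P(\hat f(d))+a(i)b_P\}.$$

Fix $d$, and take an equilibrium of the tax vector given by the hypothesis. Consider the following conditions on $b$:

- $b\ge0$;
- $b_P-b_R\le w_i(l_R-l_P)$ for all $i$ and $P,R\in\mathcal P_i$ with $P$ used;
- $b_P\le w_i(\Phi_i(\mu(d))-l_P)$ for all $i\in I$ and all used $P\in\mathcal P_i$.

This system is feasible and has coefficients in $\{0,\pm1\}$. Its right-hand sides are bounded independently of $d$ and $\zeta$. By Fact 3 it has a solution in $[0,\bar b]^E$, for some $\bar b$ independent of $d$ and $\zeta$.

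Let $Z(d)$ be the set of $b\in[0,\bar b]^E$ that are optimal for the fixed demands $d$ and satisfy $u_i(d,b)\le\Phi_i(\mu(d))$ for $i\in I$. We have shown that it is nonempty. Applying Lemma 1 in both directions, an equilibrium for one optimal tax vector is an equilibrium for every other. So $Z(d)$ is the solution set of the system above within $[0,\bar b]^E$, and it is convex. The correspondence $Z$ has a closed graph, because path flows range over a compact set and the equilibrium conditions pass to limits.

By Kakutani's theorem, the correspondence $(d,b)\mapsto\{D(u(d,b))\}\times Z(d)$ on $Q\times[0,\bar b]^E$ has a fixed point. Its tax vector is optimal for the perturbed elastic instance and satisfies the required bounds.

Finally let $\zeta\to0$, and pass to a subsequence along which the taxes and the equilibrium path flows converge. The equilibrium conditions, the conditions of Fact 1 and the bounds on $u_i$ all hold in the limit. □

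## 4 Networks that need large taxes

**Theorem 3** *Let $\kappa>1$ and $m\ge1$. There are acyclic networks with affine latencies, fixed demands and sensitivities in $\{1,\kappa\}$ as follows.*

1. *A network with three classes, two hubs and $2m+6$ vertices, in which every optimal tax vector has markup at least $(\kappa-1)m/36$.*
2. *For every $\nu\ge3$, a network with $\nu$ classes, $\nu$ hubs and at most $18m+14\nu$ vertices, in which every optimal tax vector has markup at least $(\kappa-1)2^{m(\nu-2)}/36$.*

For $\nu\le n/32$ we may take $m=\lfloor n/32\rfloor$ in Part 2 and add isolated vertices. Together with Section 3, and the fact that affine latencies force markup at least $1/2$, this gives the table of Section 1.

### 4.1 Proof of Theorem 3

We first describe networks in which all optimal taxes obey prescribed linear relations (Lemma 3). Encoding linear equations by flows is in the spirit of [8]. With two origin-destination pairs we use the relations to add up a small discrepancy many times. With three we double it repeatedly. Finally we let different triples of classes share their vertices.

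A *pattern* is a directed bipartite graph whose edges go from *entries* to *exits*. Each vertex $v$ has a set $S(v)$ of classes and a real label $z_i(v)$ for each $i\in S(v)$. Every class occurs in some $S(v)$.

An edge $e=(v,v')$ is *open* to the classes in $S(v)\cap S(v')$, a set that must be nonempty. Its *owners* are those of these classes that maximize $\Delta z_i(e)$. Each edge is either *ordinary* or *slow*. We require that every slow edge has exactly one owner, and that every $i\in S(v)$ owns an ordinary edge at $v$.

A pattern defines a network $\mathcal N$. Scale all labels by a common positive factor so that they lie in $[-\eta,\eta]$, where $\eta\le1/4$. For each class $i$ add new vertices $s_i$ and $t_i$. Add an edge $(s_i,v)$ for each entry $v$ with $i\in S(v)$, and an edge $(v',t_i)$ for each exit $v'$ with $i\in S(v')$. The paths of class $i$ then correspond to the pattern edges open to $i$. Set

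$$\hat c_{(s_i,v)}=2+z_i(v),\qquad \hat c_{(v',t_i)}=2-z_i(v'),\qquad \hat c_e=2+\max_j\Delta z_j(e),$$

where $e$ is a pattern edge and $j$ ranges over the classes to which it is open. The path of class $i$ through $e$ has $\hat c$-length $6+\xi_i(e)$, where $0\le\xi_i(e)\le4\eta$, and $\xi_i(e)=0$ exactly when $i$ owns $e$.

Fix $\theta>0$. Let the flow $\hat x$ send $\theta$ units of each class through each edge that the class owns, and let $\hat d$ be its demand vector. Every edge has $\hat x_e>0$. Define

$$l_e(x)=1+\frac{(\hat c_e-1)x}{2\hat x_e}\ \text{ for slow } e,\qquad l_e(x)=\frac{\hat c_e\,x}{2\hat x_e}\ \text{ for all other } e .$$

At $\hat x$, every edge has marginal cost $\hat c_e$. Its latency is $\hat c_e/2$, plus $1/2$ if it is slow.

Section 5 needs a variant $\mathcal N^+$ in which each class also has a *bypass* edge $(s_i,t_i)$. Its latency is $3x/\theta$ for $x\le\theta$ and $6-3\theta/x$ for $x\ge\theta$. This function satisfies the assumptions of Section 2. Its marginal cost is at most $6$, and equals $6$ for $x\ge\theta$.

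**Lemma 3** *Let $\eta$ be small enough in terms of the sensitivities. Consider $\mathcal N$ with the fixed demands $\hat d$, or $\mathcal N^+$ with demand functions $D_i\ge\hat d_i+\theta$. Under every optimal tax vector, $\mu_i=6$ for all $i$, and there are numbers $y_i(v)\in[0,w_iu_i]$, for $i\in S(v)$, such that:*

*(a) if $i$ and $j$ own $e$, then $\Delta y_i(e)=\Delta y_j(e)$;*

*(b) if $e$ is slow, owned by $i$ and open to $j$, and $w_i>w_j$, then $\Delta y_i(e)-\Delta y_j(e)\ge(w_i-w_j)/3$.*

*These conclusions remain true for the classes of the pattern if $\mathcal N$ has one further class with a single path, whose flow is included in $\hat x$.*

The proof is in Section 4.2.

Our patterns are built from *points*. A point consists of an entry and an exit with the same classes and labels, together with an ordinary edge between them. All its classes own this edge. By (a), each difference $y_i-y_j$ has the same value at both vertices, so we may speak of its value at the point. An edge from one point to another goes from the entry of the first to the exit of the second.

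From now on $a(1)=1$, and all other classes have sensitivity $\kappa$. Put $\delta=1-1/\kappa$.

**The ladder.** Take points $v_0,\dots,v_m$ with classes $\{1,2\}$ and labels $z_1(v_j)=j$, $z_2(v_j)=0$. For each $j\ge1$ add a slow edge from $v_{j-1}$ to $v_j$. Its only owner is class $1$. Summing (b), and evaluating at the entries, we get

$$y_1(v_m)+y_2(v_0)\ \ge\ (y_1-y_2)(v_m)-(y_1-y_2)(v_0)\ \ge\ \delta m/3. \tag{3}$$

Add a third class, of demand $\theta$, from $s_1$ to the entry of $v_m$. Its only path is a single edge, and the proof of Lemma 3 defines $y_1(v_m)$ to be the tax on this edge. Hence $u_3\ge\kappa y_1(v_m)$. Also $u_2\ge\kappa y_2(v_0)$. So $u_2+u_3\ge(\kappa-1)m/3$, while $\mu_{\max}=6$. This proves Part 1.

**The doubler.** This pattern has three classes $h,h+1,h+2$ and a scale $\lambda>0$. We specify a point by two coordinates $(X,Y)$, which stand for the labels $(z_h,z_{h+1},z_{h+2})=(X+Y,Y,0)$. Thus

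$$X=z_h-z_{h+1},\qquad Y=z_{h+1}-z_{h+2},\qquad X+Y=z_h-z_{h+2}.$$

In the same way, define $X'=y_h-y_{h+1}$ and $Y'=y_{h+1}-y_{h+2}$.

Suppose that two distinct points agree in one of $X$, $Y$, $X+Y$. Along an edge between them, two classes have the same $\Delta z$ and the third has a different one. In one of the two directions the third is smaller. To *join* the points means to add an ordinary edge in that direction. The first two classes own it. By (a), the points then agree in the corresponding one of $X'$, $Y'$, $X'+Y'$.

The points of the doubler are

$$O=(0,0),\qquad A_j=(2^j\lambda,0),\quad B_j=(0,2^j\lambda)\quad(0\le j\le m),\qquad C_j=(2^j\lambda,2^j\lambda)\quad(0\le j<m).$$

Join $O$ to every $A_j$ and every $B_j$, and join $A_0$ to $B_0$. Join each $C_j$ to $A_j$, $B_j$, $A_{j+1}$ and $B_{j+1}$.

Measure $(X',Y')$ relative to its value at $O$. The edges at $O$ give $A_j$ a value $(\alpha_j,0)$ and $B_j$ a value $(0,\beta_j)$. The edge between $A_0$ and $B_0$ gives $\alpha_0=\beta_0$. The edges at $C_j$ give it the value $(\alpha_j,\beta_j)$, and then give $\alpha_{j+1}=\beta_{j+1}=\alpha_j+\beta_j$. Consequently

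$$\alpha_m=\beta_m=2^m\alpha_0. \tag{4}$$

**Chaining.** For $h=1,\dots,\nu-2$ take a doubler on the classes $h,h+1,h+2$, with scale $2^{m(h-1)}$. A superscript indicates the doubler. Add a slow edge from $O^1$ to $A^1_0$. Its only owner is class $1$, so (b) gives $\alpha_0^1\ge\delta/3$.

For $h<\nu-2$, add ordinary edges from $O^h$ to $O^{h+1}$ and from $B^h_m$ to $A_0^{h+1}$. They are open exactly to the classes $h+1$ and $h+2$. Both of these classes have $\Delta z=0$ on both edges, so both are owners. The difference $y_{h+1}-y_{h+2}$ is $Y'$ in doubler $h$ and $X'$ in doubler $h+1$. Hence (a) gives $\alpha_0^{h+1}=\beta_m^h$, and by (4),

$$\beta_m^{\nu-2}\ge2^{m(\nu-2)}\delta/3 .$$

The left side is a difference of two values of $y_{\nu-1}-y_\nu$, so it is at most $(u_{\nu-1}+u_\nu)/\kappa$. Since $\mu_{\max}=6$, this gives the markup claimed in Part 2.

**Folding.** So far the pattern has $\Theta(m\nu)$ vertices. We now identify vertices without changing the owners of any edge. All the relations derived above then remain valid.

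Call $O$, $A_0$ and $B_m$ the *ports* of a doubler, and call its other points *inner*. Give $A_j,B_j,C_j$ the numbers $3j,3j+1,3j+2$. The inner points have numbers $1,\dots,3m$, and the numbers of two joined inner points differ by at most $2$.

Consider the inner point with number $t$ in doubler $h$. Give its entry the *position* $t$, and add $Hht$ to all labels of this entry. Give its exit the position $t'=t+2h$, and add $H(ht'-h^2)$ to all labels of this exit. Here $H$ is a large constant. Adding one number to all labels of a vertex changes no owner.

Now identify inner entries that have the same position and whose doublers are congruent modulo $3$. Do the same for inner exits. Identified vertices have disjoint class sets, so the merged vertex can inherit all their classes and labels.

An edge with an end at a port is open to the same classes as before, so its owners are unchanged. This covers the slow edge and the edges between doublers.

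Any other edge belongs to a doubler $h$, and goes from a position $t$ to a position $t+2h+r$ with $|r|\le2$. It may have become open to the classes of another doubler $h'$, where $|h-h'|\ge3$. For those classes we added $H(h'(2h+r)-h'^2)$ to $\Delta z$. For the classes of doubler $h$ we added $H(h^2+hr)$. The second amount exceeds the first by

$$H\big((h-h')^2+(h-h')r\big)\ge3H .$$

For large $H$ the owners are therefore unchanged.

There remain at most $9m$ inner entries, $9m+6\nu$ inner exits and $6\nu$ port vertices. The network adds $2\nu$ origins and destinations, for a total of at most $18m+14\nu$. This completes the proof of Theorem 3. □

For $\nu=3$, each class carries a constant share of the demand. So the ratio of total cost to optimal latency, which is studied in [10, Section 7], is $\Omega((\kappa-1)2^m)$ under every optimal tax vector. For homogeneous users and the same latencies, marginal cost taxes make it at most $2$.

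### 4.2 Proof of Lemma 3

Let $b$ be optimal, with equilibrium $f$. Let $\hat f$ be the flow with the same demands that consists of $\hat x$ and, in $\mathcal N^+$, of the remaining demand on the bypasses. Under $\hat f$, every used path has marginal cost $6$ and every other path has more. By Fact 1, $\hat f$ has minimum latency.

The total latency is strictly convex in the flows on the edges other than bypasses, and these flows determine the bypass flows. So $f$ and $\hat f$ have the same edge flows, and $\mu_i=6$. By Fact 1, each class in $f$ uses only its bypass and pattern edges that it owns.

Each bypass and each slow edge is thus used by one class only, along one path, so this path has the same flow in $f$ and $\hat f$. Every other used path has latency $3$. Hence every class has the same total latency in both flows, and $\Lambda(f)=\Lambda(\hat f)$. By Lemma 1, $\hat f$ is an equilibrium for $b$. A further class with a single path has the same flow in $f$ and $\hat f$, and does not affect this argument.

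It follows that every path of class $i$ through an ordinary edge that it owns has tax $\tau_i=w_i(u_i-3)$. Define

$$y_i(v)=b_{(s_i,v)}\ \text{ for entries } v,\qquad y_i(v')=\tau_i-b_{(v',t_i)}\ \text{ for exits } v'.$$

Each edge in this definition lies on a path of tax $\tau_i$, so $0\le y_i\le\tau_i\le w_iu_i$.

Let $e$ be open to $i$, and let $\chi_e$ be $1$ if $e$ is slow and $0$ otherwise. The path of class $i$ through $e$ has tax $\tau_i+b_e-\Delta y_i(e)$ and latency $3+(\xi_i(e)+\chi_e)/2$. The equilibrium conditions for $\hat f$ give

$$\Delta y_i(e)\le b_e+w_i(\xi_i(e)+\chi_e)/2,\quad\text{with equality if } i \text{ owns } e .$$

An edge with two owners is ordinary, so both owners have $\Delta y=b_e$. This is (a). In the situation of (b) we get

$$\Delta y_i(e)-\Delta y_j(e)\ge(w_i-w_j)/2-2\eta w_j,$$

which is at least $(w_i-w_j)/3$ once $\eta\le(w_i-w_j)/(12w_j)$. □

## 5 The demand that survives optimal taxes

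In this section the demands are *separable and nonincreasing*: each $D_i$ is a nonincreasing function of $u_i$ alone. Let $\bar\mu$ be the largest marginal trip cost in any minimum-latency flow with demands at most $D(0)$, and put

$$\bar D=\sum_iD_i(\bar\mu).$$

This is the volume of users who are willing to pay any marginal trip cost that can arise. For homogeneous users, marginal cost taxes give $u_i=\mu_i\le\bar\mu$, and so retain a total demand of at least $\bar D$.

**Theorem 4** *For separable nonincreasing demands, some optimal tax vector retains a total demand of at least $\bar D/\nu$.*

*Conversely, let $\nu\ge2$, $\kappa>1$ and $0<\varepsilon<1$. There is an instance with such demands, $\nu$ hubs and sensitivities in $\{1,\kappa\}$, in which the untaxed equilibrium carries $\bar D$ and every optimal tax vector retains at most $(1/\nu+\varepsilon)\bar D$.*

**Proof:** The classes covered by one of the $\nu$ hubs contribute at least $\bar D/\nu$ to $\bar D$. Theorem 1, applied to this hub, gives $u_i\le\mu_i\le\bar\mu$ for these classes. This proves the first claim.

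For the converse take $\nu$ classes, with $a(1)=1$ and $a(i)=\kappa$ for $i>1$. If $\nu=2$, use the ladder without its third class. If $\nu\ge3$, use the disjoint union of one doubler for each triple of classes $(1,i,j)$ with $1<i<j$, each with a slow edge from $O$ to $A_0$. Form $\mathcal N^+$, with $\theta$ so small that $\hat d_i+\theta\le\varepsilon$ for all $i$.

Fix any $U>6$. Let each $D_i$ equal $1$ on $[0,U]$, equal $\varepsilon$ on $[2U,\infty)$, and be linear in between. The bypasses ensure that $\bar\mu=6$ and that all untaxed costs are below $6$. So $\bar D=\nu$, and the untaxed equilibrium carries this demand.

Now take any optimal tax vector and apply Lemma 3. For $\nu=2$, inequality (3) gives $u_1+u_2\ge\delta m/3$. For $\nu\ge3$, equation (4) shows that in every doubler each of $X'$, $Y'$, $X'+Y'$ takes two values that differ by at least $2^m\delta/3$. Every pair of classes lies in some triple, so $u_i+u_j\ge2^m\delta/3$ for all $i\ne j$.

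Choose $m$ so that these lower bounds are at least $4U$. Then at most one class has $u_i<2U$, and the total demand is at most $1+(\nu-1)\varepsilon$. □

The tolerance $U$ in this proof is arbitrary. For fixed $\nu\ge3$ and $\kappa>1$, the network has only $O(\log U)$ vertices.

## 6 Nearly optimal taxes

Call a tax vector *$\varepsilon$-optimal* if the total latency of its equilibrium is at most $1+\varepsilon$ times the minimum for the same demands. Brown and Marden [3] showed that large multiples of the marginal cost approach optimality. The taxes in the upper bound below are theirs, in the form given in [4, Corollary 4]. We bound their error in general networks with elastic demands. We then show that no other taxes do better by more than a constant factor in the worst case, even if they are tailored to the instance.

**Theorem 5** *Let the latencies be affine. For every $\varepsilon>0$ and all elastic demands, there is an $\varepsilon$-optimal tax vector with*
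$$u_i\le\max\{1,(\kappa-1)/\varepsilon\}\,\mu_i\quad\text{for all } i.$$
*Conversely, for every $\kappa>1$ and $0<\varepsilon\le10^{-4}$, there is a bidirected cycle with fixed demands in which every $\varepsilon$-optimal tax vector has markup $\Omega(1+(\kappa-1)/\varepsilon)$.*

**Proof:** Let $K=\max\{1,(\kappa-1)/\varepsilon\}$ and $\bar a=\max_ia(i)$. Consider the flow-dependent taxes $(Kc_e-l_e)/\bar a\ge0$. They admit an equilibrium $f$, by Kakutani's theorem applied to the map that sends a flow to the set of routings of $D(u)$ along cheapest paths. Let $b$ be their value at $f$. Then $f$ is an equilibrium for $b$.

Every path has $T_P\le Kc_P$, so $u_i\le K\mu_i$. The path costs of class $i$ are proportional to $c_P+\varepsilon_il_P$, where $\varepsilon_i=(\bar a/a(i)-1)/K\in[0,\varepsilon]$. Comparing a used path $P$ with a shortest path for $c$ gives $c_P+\varepsilon_il_P\le(1+\varepsilon_i)\mu_i$. Since $c_P\le 2l_P$,

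$$c_P-\mu_i\le\frac{\varepsilon_i}{1+\varepsilon_i}(c_P-l_P)\le\frac{\varepsilon}{1+\varepsilon}\,l_P .$$

By convexity, every flow $\hat f$ with the same demands satisfies

$$L(f)-L(\hat f)\le\sum_i\sum_{P\in\mathcal P_i}f_P(c_P-\mu_i)\le\frac{\varepsilon}{1+\varepsilon}L(f).$$

Hence $b$ is $\varepsilon$-optimal.

For the converse, let $m=\lfloor1/(100\varepsilon)\rfloor\ge100$, and take a cycle with $N=2m+1$ links. Each link has a clockwise edge of latency $2x/m$ and a counterclockwise edge of latency $2+x/m$. We mark these two directions by the superscripts $+$ and $-$.

An *arc* is a set of $m$ consecutive links. Each arc has two classes of demand $1$ that travel between its ends. One has sensitivity $\kappa$, and its *short* route follows the arc clockwise. The other has sensitivity $1$, and its short route follows the arc counterclockwise. Each class also has a *long* route of $m+1$ edges, which goes the other way round.

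If everybody takes the short route, every edge has flow $m$ and marginal cost $4$. This flow is optimal and has latency $5mN$.

Let $b$ be $\varepsilon$-optimal, and let $\omega$ be the volume on long routes at its equilibrium. By convexity $4\omega\le5\varepsilon mN$, so $\omega\le N/80\le m/30$. Every edge flow is within $\omega$ of $m$. Hence $|l_e^+-2|\le0.1$ and $|l_e^--3|\le0.1$ for every link $e$, and $\mu_{\max}\le5m$.

Put $\delta=1-1/\kappa$. If $\delta m<20$, then $\kappa<5/4$ and $(\kappa-1)m<25$. The claim then follows because every markup is at least $1/2$. So assume $\delta m\ge20$.

Call an arc *good* if both its classes send positive flow along their short routes. At most $\omega$ arcs are not good. The links other than a given link $e$ split into two arcs $J$ and $J'$, and both are good for at least $N-2\omega\ge m$ links $e$. For such a link, the equilibrium conditions give

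$$l^-_J+b^-_J\le l^+_{J'}+l_e^++b^+_{J'}+b_e^+,\qquad \frac{l^+_{J'}}{\kappa}+b^+_{J'}\le\frac{l^-_J+l^-_e}{\kappa}+b^-_J+b^-_e .$$

Adding them yields

$$b_e^++b_e^-\ge\delta(l_J^--l_{J'}^+)-5.2\ge0.8\,\delta m-5.2\ge\delta m/2 .$$

So the total taxes $b^+_{\rm all}$ and $b^-_{\rm all}$ in the two directions sum to at least $\delta m^2/2$.

Take three arcs that cover the cycle. Among their $N$ simultaneous rotations, at most $3\omega<N$ contain an arc that is not good. So some three good arcs cover the cycle.

For a good arc $J$, the class of sensitivity $1$ uses its short route although its long route is faster, as $2.1(m+1)<2.9m$. Therefore $b_J^-\le b^+_{\rm all}$. It follows that $b^-_{\rm all}\le3b^+_{\rm all}$, and so $b^+_{\rm all}\ge\delta m^2/8$.

One of the three arcs then has $b^+_J\ge\delta m^2/24$. Its class of sensitivity $\kappa$ has cost at least $(\kappa-1)m^2/24$. The markup is thus at least $\max\{1/2,(\kappa-1)m/120\}$. □

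## References

[1] H. Z. Aashtiani and T. L. Magnanti. Equilibria on a congested transportation network. *SIAM Journal on Algebraic and Discrete Methods*, 2, pp. 213–226, 1981.

[2] M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation.* Yale University Press, 1956.

[3] P. N. Brown and J. R. Marden. Optimal mechanisms for robust coordination in congestion games. *IEEE Transactions on Automatic Control*, 63(8), pp. 2437–2448, 2018.

[4] P. N. Brown and J. R. Marden. Can taxes improve congestion on all networks? arXiv:1911.10181, 2019.

[5] R. Cole, Y. Dodis, and T. Roughgarden. Pricing network edges for heterogeneous selfish users. In *Proceedings of the 35th Annual ACM Symposium on Theory of Computing*, pp. 521–530, 2003.

[6] L. Fleischer. Linear tolls suffice: new bounds and algorithms for tolls in single source networks. *Theoretical Computer Science*, 348, pp. 217–225, 2005.

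[7] L. Fleischer, K. Jain, and M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. In *Proceedings of the 45th Annual IEEE Symposium on Foundations of Computer Science*, pp. 277–285, 2004.

[8] A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4), pp. 596–611, 1978.

[9] G. Karakostas and S. G. Kolliopoulos. Edge pricing of multicommodity networks for heterogeneous selfish users. In *Proceedings of the 45th Annual IEEE Symposium on Foundations of Computer Science*, pp. 268–276, 2004.

[10] G. Karakostas and S. G. Kolliopoulos. Edge pricing of multicommodity networks for selfish users with elastic demands. Version of February 16, 2009.

[11] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[12] H. Yang and H.-J. Huang. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research Part B*, 38, pp. 1–15, 2004.
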